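# When a feedback-free memory can harvest information at the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory that monitors a sensor without acting back on it stores at most one nat about the sensor's history per unit of entropy produced. We determine when this limit can be approached over long observation windows. The sensor is a finite continuous-time Markov chain in which every transition has a reverse. The memory is a stationary Markov device of any finite size. We prove that the limit can be approached if and only if the dissipation rate does not exceed the entropy rate of the sensor's path after all retraced steps are deleted. This threshold is positive exactly when the sensor's network has at least two independent cycles. Sensors without cycles, and memories that never jump together with the sensor, pay a fixed surcharge on every nat. For a two-state receptor the price is at least twice the limit. For every sensor, the best harvesting rate at large dissipation is half the logarithm of the dissipation per sensor jump, up to a bounded term.

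**Introduction.—** Clearing a memory costs at least $k_BT$ per nat, and an ideal machine need pay no more [1,2]. Living cells face this cost when they sense their surroundings. Accurate estimates of a concentration use the time series of receptor states [3,4], and the reactions that record it consume free energy [5,6].

Bo, Del Giudice and Celani [7] proved a general limit for such devices. In the absence of feedback, the information that the present state of a memory holds about the past of a sensor cannot exceed the entropy that the memory produces. Over an infinitesimal window this reduces to the bound on the learning rate [8,9]. Neither inequality says whether a device can come close to the limit while keeping what it learns.

The known answers concern other settings. With external control, the Landauer cost can be reached even by agents with memory [10]. Autonomous copying by push–pull networks cannot reach it for general inputs [11], and neither can reliable nonreciprocal logical operations under time-symmetric control [12]. Recent work bounds the efficiency per use of a communication channel [13] and the lag error of a driven network [14]. Here we optimize over all autonomous feedback-free memories and find the exact range of dissipation in which the bound of Ref. [7] is tight.

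**Formulation of the problem.—** The sensor $y$ is an irreducible continuous-time Markov chain on $q\ge2$ states, with stationary law $\pi$. A transition $e=(y\to y')$ has rate $\chi_e>0$, and its reverse $\bar e$ is also allowed. Detailed balance is not required. We write $\chi_y$ for the escape rate from $y$ and $A=\sum_y\pi_y\chi_y$ for the mean number of jumps per unit time. The number of independent cycles of the network is $b=(\text{number of links})-q+1$.

The memory $x$ has finitely many states. While the sensor rests in $y$, it evolves with a rate matrix $L_y$. When the sensor makes the transition $e$, it is updated by a stochastic matrix $K_e$. This is the general feedback-free Markov device. It is called *bipartite* if every $K_e$ is the identity.

We take the joint chain to be irreducible and stationary, and set $p_y(x)=p(x|y)$. With $k_B=1$, the entropy production rate of the whole device minus that of the sensor is

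$$
\sigma=\sum_{y,x}\pi_yp_y(x)\Big[\sum_{x'\ne x}L_y(x,x')\log\frac{L_y(x,x')}{L_y(x',x)}+\sum_{e\text{ from }y}\chi_e\sum_{x'}K_e(x,x')\log\frac{K_e(x,x')}{K_{\bar e}(x',x)}\Big].\tag{1}
$$

We assume that it is finite, so every move of the memory has a reverse. Let $Y_t$ be the sensor path on $[0,t]$. The harvested information of Ref. [7], and the bound proved there, read

$$
\mathcal I_t=I(x_t:Y_t\,|\,y_t)\le\sigma t.\tag{2}
$$

The best sustained harvesting rate for a budget $\sigma>0$ is

$$
\mathcal R(\sigma)=\lim_{t\to\infty}\ \sup\ \frac{\mathcal I_t}{t}.\tag{3}
$$

The supremum runs over all memories that dissipate at most $\sigma$. Their size and speed are unrestricted and may depend on $t$. The limit exists because $\mathcal I_t$ is concave (see the proofs section). We ask when $\mathcal R(\sigma)=\sigma$.

**The reduced history.—** List the transitions made in $[0,t]$ and discard their times. Delete adjacent pairs $e\bar e$ until none is left. The remaining sequence, together with the initial state, is the *reduced history* $g_t$. For example, $1\to2\to3\to2\to4$ reduces to $1\to2\to4$, whereas $1\to2\to3\to1$ is already reduced. Its entropy rate is

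$$
h=\lim_{t\to\infty}\frac{H(g_t)}{t}.\tag{4}
$$

The process $g_t$ is a random walk on a tree, the universal cover of the network, and $h$ is its asymptotic entropy in the sense of Avez [15,16]. It is positive if and only if $b\ge2$.

**The threshold for harvesting at the limit.—** Our main result is that, for every sensor as above and every $\sigma>0$,

$$
\boxed{\ \mathcal R(\sigma)=\sigma\quad\text{if and only if}\quad\sigma\le h.\ }\tag{5}
$$

Moreover, if $b\ne1$ there is a constant $\kappa>0$, depending only on the sensor, such that

$$
\mathcal R(\sigma)\le\sigma-\kappa(\sigma-h)\qquad\text{for all }\sigma\ge h.\tag{6}
$$

For $b\ge2$ the optimal trade-off therefore follows the thermodynamic limit up to $h$ and leaves it at a corner.

The memory that approaches the limit is a stack. It adds a letter when the sensor advances and removes the last letter when the sensor retraces its step. These operations are invertible and produce no entropy. Rare resets clear the stack at the Landauer cost, with a vanishing overhead.

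Conversely, a nearly reversible memory must undo its response when its input is played backwards. A fluctuating sensor plays parts of its path backwards all the time, so those parts cannot be kept without extra dissipation. This converse can be viewed as a quantitative counterpart, for noisy devices, of the theorem that the Furstenberg entropy of a stationary group action is at most the Avez entropy [16].

The criterion (5) also holds when the sensor's rates are modulated by a finite Markov environment $\lambda$. Here we assume that $\lambda$ jumps separately from the sensor, that each of its transitions has a reverse, and that it does not act directly on the memory. The threshold is still given by (4).

**Dwell times cost at least double.—** The reduced history contains no times. We show that each nat stored about the dwell times requires at least one unit of entropy production beyond the one counted in (2). A two-state sensor has essentially nothing else to record, and so

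$$
\mathcal R(\sigma)\le\sigma/2\qquad\text{if }q=2.\tag{7}
$$

A factor of two has appeared for particular readout networks, with information counted per copy or per channel use [11,13]. Equation (7) applies to sustained harvesting by any feedback-free memory.

Dwell times also control the regime of large budgets. For every sensor,

$$
\mathcal R(\sigma)=\frac A2\log\frac{\sigma}{A}+O(1)\qquad\text{as }\sigma\to\infty.\tag{8}
$$

The power needed thus grows exponentially with the information stored per jump, although (2) only requires linear growth.

**Biochemical sensory devices.—** Most models of cellular readout are bipartite, since binding and phosphorylation are separate reactions. Let $\mathcal R_{\rm bip}$ be defined by (3) with the supremum restricted to bipartite memories. For every sensor there is $\kappa'>0$ such that

$$
\mathcal R_{\rm bip}(\sigma)\le(1-\kappa')\,\sigma\qquad\text{for all }\sigma.\tag{9}
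$$

Approaching the limit therefore requires tight coupling, in which a single reaction changes both layers.

In the model of Refs. [5,7], the sensor state is the number of bound receptors. The network is a line, so $b=0$ and $h=0$. By (6), every downstream device pays a surcharge, even a tightly coupled one.

The situation changes if the memory can tell the receptors apart. Take $m\ge2$ independent receptors, each switching at rate $\chi$ in either direction. The reduced history grows in length at speed $(m-2)\chi$ and is uniformly distributed given its length. Hence $h=\chi(m-2)\log(m-1)$. Three such receptors can be recorded at the thermodynamic limit at any rate up to $\chi$ bits per unit time. Two cannot at any positive rate.

**Conclusions and discussion.—** For stationary feedback-free devices, the rate at which a sensor can be recorded at the Landauer cost is the entropy rate of its reduced history. Whether this rate is positive depends only on the topology of the sensor's network.

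Some questions remain open. We have not found $\mathcal R$ between the threshold and the logarithmic regime, and we do not claim that the constants in (6), (7) and (9) are optimal. For exactly one cycle, (5) gives $\mathcal R(\sigma)<\sigma$ at every budget, but we do not know whether the ratio stays away from one as $\sigma\to0$. Finally, as in Ref. [7], we count information about the sensor's history, of which only a part concerns the environment.

## Proofs.

Fix a unit of time. The letters $C,c$ denote positive constants that depend only on the sensor and may change from line to line. Distributions are row vectors.

We write $D$ for the Kullback–Leibler divergence and $d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ for the Hellinger distance. Both $D$ and $d^2$ are jointly convex and contract under stochastic matrices, and $d^2\le D$. If $\mu\le B\nu$, then $D(\mu\|\nu)\le\sum(\mu-\nu)^2/\nu\le(1+\sqrt B)^2d^2(\mu,\nu)$.

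**The waste.—** We start, as in Ref. [7], from the memory conditioned on the sensor path. Because there is no feedback, the law $\rho_t=p(x_t|Y_t)$ starts at $p_{y_0}$, obeys $\dot\rho=\rho L_y$ during a dwell, and changes to $\rho K_e$ at a jump. Its entries stay positive. Define

$$
s_y(\rho)=\sum_{x\ne x'}\rho(x)L_y(x,x')\log\frac{\rho(x)L_y(x,x')}{\rho(x')L_y(x',x)},
$$

$$
s_e(\rho)=\sum_{x,x'}\rho(x)K_e(x,x')\log\frac{\rho(x)K_e(x,x')}{(\rho K_e)(x')K_{\bar e}(x',x)}.
$$

Both are nonnegative and convex in $\rho$. The *waste* $W_t$ is $\int_0^ts_{y_u}(\rho_u)du$ plus the sum of $s_e(\rho_{u-})$ over the jumps up to time $t$.

Along each path, $W_t$ equals $H(\rho_t)-H(\rho_0)$ plus terms containing the log-ratios in (1). These terms are linear in $\rho$. Since $\langle\rho_u|y_u\rangle=p_{y_u}$, they average to $\sigma t$. Hence

$$
\langle W_t\rangle=\sigma t-\mathcal I_t.\tag{10}
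$$

The derivative of $\langle W_t\rangle$ is $\langle\omega_{y_t}(\rho_t)\rangle$, where $\omega_y=s_y+\sum_{e\text{ from }y}\chi_es_e$. For $t'<t$, average $\rho_t$ given the last $t'$ time units of the path. By stationarity the result is distributed like $\rho_{t'}$, jointly with the current sensor state. Jensen's inequality shows that the derivative is nondecreasing. So $\langle W_t\rangle$ is convex and $\mathcal I_t$ is concave. Being nonnegative, $\mathcal I_t$ is also nondecreasing.

Now stop at an independent exponential time $\tau$ of rate $\delta\le1$. Write $x=x_\tau$, $Y=Y_\tau$, $\bar{\mathcal I}=\langle\mathcal I_\tau\rangle=I(x:Y|y_\tau)$ and $\bar W=\langle W_\tau\rangle$. Then

$$
\bar W=\frac\sigma\delta-\bar{\mathcal I}=\Big\langle\int_0^\infty e^{-\delta u}dW_u\Big\rangle=\frac1\delta\langle\omega_{y_\tau}(\rho_\tau)\rangle.\tag{11}
$$

Since $\mathcal I_u\ge\min(u,t)\mathcal I_t/t$, we have $\delta\bar{\mathcal I}\ge(1-e^{-\delta t})\mathcal I_t/t$. Thus, for every $\delta$,

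$$
\mathcal R(\sigma)\le\sup\ \delta\bar{\mathcal I},\tag{12}
$$

with the supremum over the same memories as in (3). The same holds within the bipartite class.

**Retraced steps are undone.—** We use the expression of dissipation as a divergence between forward and backward processes [17,12]. The quantity $s_e(\rho)$ is the divergence between two laws of $(x,x')$ whose first marginals are $\rho$ and $\rho K_eK_{\bar e}$.

Likewise, $\int_0^{a/2}s_y(\rho e^{uL_y})du$ is the divergence between two laws of memory trajectories of duration $a/2$. The first starts from $\rho$. The second starts from $\rho e^{aL_y/2}$ and is read backwards, so its first marginal is $\rho e^{aL_y}$. Data processing gives

$$
d^2(\rho,\rho K_eK_{\bar e})\le s_e(\rho),\qquad d^2(\rho,\rho e^{aL_y})\le\int_0^as_y(\rho e^{uL_y})\,du.\tag{13}
$$

Fix a sensor path and times $S\le t$. Let $N_{u,t}$ count the jumps in $(u,t]$. Let $\Lambda_u$ be the ordered product of the matrices $K_e$ along the reduced sequence of those jumps. We claim that

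$$
d^2(\rho_S\Lambda_S,\rho_t)\le7\int_{(S,t]}(1+N_{u,t})^2\,dW_u.\tag{14}
$$

To prove it, follow $\rho_u\Lambda_u$ as $u$ runs from $S$ to $t$. During a dwell, $\Lambda_u$ is constant. At a jump $e$ there are two cases. If $\Lambda_{u-}=K_e\Lambda_u$, the product does not change. Otherwise $e$ cancels the first letter of the later reduced sequence, so $\Lambda_u=K_{\bar e}\Lambda_{u-}$. The product then changes from $\rho_{u-}\Lambda_{u-}$ to $\rho_{u-}K_eK_{\bar e}\Lambda_{u-}$.

Number the dwells and jumps $i=1,2,\dots$ backwards from $t$, and let $W^{(i)}$ be their wastes. By (13) and contraction, piece $i$ moves the product by at most $\sqrt{W^{(i)}}$. Finally,

$$
\Big(\sum_i\sqrt{W^{(i)}}\Big)^2\le\frac{\pi^2}{6}\sum_ii^2W^{(i)},
$$

and $i\le2(1+N_{u,t})$ on piece $i$. This proves (14).

**Information in a timer.—** Let $\rho_u=\rho e^{uL_y}$ and $s_u=s_y(\rho_u)$. Let $a$ be exponentially distributed, let $x$ have law $\rho_a$, and put $\bar s=\langle\int_0^as_udu\rangle$. We show that

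$$
I(x:a)\le\bar s,\qquad I(x:a)\le\tfrac16+\tfrac12\log(1+\bar s/2).\tag{15}
$$

By rescaling time, assume that $a$ has mean one.

We first bound the Fisher information $F(a)=\sum_x\dot\rho_a(x)^2/\rho_a(x)$. The bound is a weighted form of the uncertainty relation for relaxation [18], obtained with the Cauchy–Schwarz step of Ref. [19].

For a function $f$ of $x$, let $f_u=e^{(a-u)L_y}f$. Then $\dot\rho_af=\rho_uL_yf_u$ for every $u\le a$. Group the terms of this expression by unordered pairs of states, and use $(\alpha-\beta)^2/(\alpha+\beta)\le\frac12(\alpha-\beta)\log(\alpha/\beta)$. Cauchy–Schwarz gives $(\dot\rho_af)^2\le\frac12s_uV_u$, where

$$
V_u=\sum_{x\ne x'}\rho_u(x)L_y(x,x')[f_u(x')-f_u(x)]^2=\frac{d}{du}\,\rho_u(f_u^2).
$$

Let $\theta\ge0$ have integral one on $[0,a]$. Take square roots, integrate against $\theta$, and use $\int_0^aV_udu\le\rho_a(f^2)$. The choice $f=\dot\rho_a/\rho_a$ yields

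$$
F(a)\le\frac12\int_0^a\theta(u)^2s_u\,du.\tag{16}
$$

The Gaussian logarithmic Sobolev inequality [20] states that $\langle\phi\log(\phi/\langle\phi\rangle)\rangle\le\frac12\langle|\nabla\phi|^2/\phi\rangle$ for positive $\phi$ under a standard Gaussian law. Write $a=|\xi|^2/2$ with $\xi$ standard Gaussian in the plane. Apply the inequality to $\phi=\rho_a(x)$ and sum over $x$, which gives $I(x:a)\le\langle aF(a)\rangle$. Taking $\theta=2u/a^2$ in (16),

$$
I(x:a)\le\int_0^\infty du\;s_u\,2u^2\int_u^\infty\frac{e^{-a}}{a^3}\,da\le\int_0^\infty s_ue^{-u}du=\bar s.
$$

For the second bound we follow Efroimovich's argument [21]. It rests on Stam's inequality [22]: a density on the line with Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$. The variable $\log a$ has Fisher information $1$ and entropy $1+\gamma_E$, where $\gamma_E$ is Euler's constant. Its posterior given $x$ has mean Fisher information $1+\langle a^2F(a)\rangle$. This is at most $1+\bar s/2$, by (16) with $\theta=1/a$. Jensen's inequality and $1+\gamma_E-\frac12\log(2\pi e)<\frac16$ complete the proof of (15).

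**Information in the dwell times.—** Let $w$ be the unreduced sequence of jumps up to $\tau$, including the initial state. Given $w$, the dwell times $a_0,a_1,\dots$ are independent and exponential, with rate $\chi_y+\delta$ in state $y$. Their mean number is $\bar N=1+A/\delta$.

Given $w$ and the earlier dwell times, $a_j$ influences $x$ only through the memory state at the end of dwell $j$. The chain rule, (15) and Jensen's inequality give

$$
I(x:Y|w)\le\bar W,\qquad I(x:Y|w)\le\bar N\Big[\tfrac16+\tfrac12\log\Big(1+\frac{\bar W}{2\bar N}\Big)\Big].\tag{17}
$$

Also $\bar{\mathcal I}\le H(w)+I(x:Y|w)$, and the number of jumps has entropy at most $1+\log\bar N$.

If $q=2$, this number and the initial state determine $w$. Then (11) and (17) give $2\delta\bar{\mathcal I}\le\sigma+\delta\log(C/\delta)$. Letting $\delta\to0$ in (12) proves (7).

For any $q$ we have $H(w)\le\bar N\log q+1+\log\bar N$ and $\bar W/\bar N\le\sigma/A$. Therefore

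$$
\mathcal R(\sigma)\le A\Big[\log q+\tfrac16+\tfrac12\log\Big(1+\frac\sigma{2A}\Big)\Big],
$$

which is the upper bound in (8).

**Growth of the reduced history.—** The reduced histories of two adjacent intervals determine that of their union. So $H(g_t)$ is subadditive and the limit (4) exists. The integer part of $\tau$ has entropy at most $\log(C/\delta)$, and the jumps between $\lfloor\tau\rfloor$ and $\tau$ have bounded entropy. Hence

$$
\delta H(g_\tau)\to h\qquad\text{as }\delta\to0.\tag{18}
$$

If $b\le1$, there are $O(n)$ reduced histories of length at most $n$. Then $H(g_t)=O(\log t)$ and $h=0$.

If $b\ge2$, the free group of rank $b$ acts freely on the covering tree with finite quotient, so the tree is nonamenable. On a nonamenable graph of bounded degree, $\sum_{g\sim g'}[f(g)-f(g')]^2\ge c\sum_gf(g)^2$ for all square-summable $f$ (Ref. [23], Sections 4 and 10).

The lift of $\pi$ is invariant for $g_t$ and is bounded above and away from zero. In its $\ell^2$ space, the squared norm of a function evolving under the semigroup decays at twice its Dirichlet form, whether or not the walk is reversible. The semigroup therefore has norm at most $e^{-cv}$ at time $v$, and

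$$
P(g_{u+v}=g'\,|\,g_u=g)\le Ce^{-cv}\qquad\text{for all }g,g'.\tag{19}
$$

In particular $h>0$.

**Information in the order of the jumps.—** In this paragraph $g$ denotes either the reduced form of $w$ or just its final state. In both cases, appending a jump $e$ changes $g$ to a well-defined $ge$, and $ge\bar e=g$. Let $\rho_w$ and $\mu_g$ be the laws of $x$ given $w$ and given $g$.

Let $G_y$ be the average of $e^{aL_y}$ over an exponential time of rate $\chi_y+\delta$. For $e$ ending in $y'$, put $T_e=K_eG_{y'}$ and $m_e=\chi_e/(\chi_{y'}+\delta)$. Then $\rho_{we}=\rho_wT_e$ and $P(we)=m_eP(w)$. It follows that

$$
P(ge)\,\mu_{ge}\ge m_eP(g)\,\mu_gT_e.
$$

Summing over $x$, and doing the same for $\bar e$, we find

$$
cP(g)\le P(ge)\le CP(g),\qquad\mu_gT_e\le C\mu_{ge}.\tag{20}
$$

Contraction of $D$ gives

$$
D(\rho_{we}\|\mu_{ge})\le D(\rho_w\|\mu_g)+\sum_x(\rho_wT_e)(x)\log\frac{(\mu_gT_e)(x)}{\mu_{ge}(x)}.
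$$

For a sequence $w$ with no jumps, $D(\rho_w\|\mu_g)\le-\log P(w)\le\log(C/\delta)$. The probability that the full sequence begins with $we$ is $P(w)\chi_e/\delta$. Iterating along the sequence and averaging,

$$
I(x:w|g)\le\log\frac C\delta+\frac1\delta\sum_{g,e}P(g)\chi_e\,D(\mu_gT_e\|\mu_{ge}).
$$

By (20), each divergence is at most $Cd^2(\mu_gT_e,\mu_{ge})$.

Next we remove the last dwell. Let $\mu^0_g$ be the law of the memory at the start of that dwell, given $g$. Since $\mu_{ge}=\mu^0_{ge}G_{y'}$,

$$
d(\mu_gT_e,\mu_{ge})\le d(\mu_gK_e,\mu_{ge})+d(\mu_{ge},\mu^0_{ge}).
$$

By convexity and (13), $\sum_gP(g)d^2(\mu_g,\mu_g^0)$ is at most the mean waste in the last dwell. A dwell in progress is the last one with probability $\delta/(\chi_y+\delta)$, so this waste is at most $C\delta\bar W$. Adding the first bound in (17), we obtain

$$
I(x:Y|g)\le\log\frac C\delta+C\bar W+\frac C\delta\,\Delta,\qquad\Delta=\sum_{g,e}P(g)\,d^2(\mu_gK_e,\mu_{ge}).\tag{21}
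$$

**No memory passes the threshold.—** Let $g$ be the reduced history. Call $(g,e)$ a *push* if $ge$ is longer than $g$. Every other term of $\Delta$ comes from the reverse $(ge,\bar e)$ of a push, and (13) gives

$$
d(\mu_{ge}K_{\bar e},\mu_g)\le d(\mu_{ge},\mu_gK_e)+\sqrt{s_e(\mu_g)}.
$$

Convexity and (11) give $\sum_{g,e}P(g)\chi_es_e(\mu_g)\le\delta\bar W$. Using (20),

$$
\Delta\le C\Delta_++C\delta\bar W,\qquad\Delta_+=\sum_{\rm pushes}P(ge)\,d^2(\mu_gK_e,\mu_{ge}).\tag{22}
$$

Suppose $g_\tau=ge$, where $(g,e)$ is a push. Let $S$ be the last time at which the reduced history moves from $g$ to $ge$. This splits the jump sequence uniquely as $w=w'e\,w''$. Here $w'$ is any sequence reducing to $g$, and $w''$ is any sequence that reduces to nothing and never cancels $e$.

The probability $P(w)$ is $P(w')$ times a factor depending only on $e\,w''$. Hence $\langle\rho_S|g_\tau=ge\rangle=\mu_gK_e$. By convexity, $\Delta_+$ is at most the average of $d^2(\rho_S,\rho_\tau)$ on the event that $g_\tau$ is nonempty.

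We apply (14), in which $\Lambda_S$ is now the identity. A time $u\in(S,\tau]$, with $\tau=u+v$, satisfies the following event $E_{u,v}$: the history $g_{u+v}$ is nonempty and is a prefix of $g_{u'}$ for all $u'\in[u,u+v]$. The increment $dW_u$ is determined by the path up to $u$. The Markov property and (11) therefore give

$$
\Delta_+\le7\,\delta\bar W\,\Gamma_\delta,\qquad\Gamma_\delta=\sup_g\int_0^\infty e^{-\delta v}\big\langle(1+N_{u,u+v})^2\,\mathbf 1_{E_{u,v}}\,\big|\,g_u=g\big\rangle\,dv.
$$

The number of jumps is dominated by a Poisson variable of mean $Cv$, so $\Gamma_\delta$ is always finite. If $b\ne1$, the probability of $E_{u,v}$ decays exponentially in $v$, uniformly in $g$:

- For $b=0$, the event requires the sensor to avoid its initial state for a time $v$.
- For $b\ge2$, there are at most $Cv$ jumps except with exponentially small probability. Only $1+Cv$ prefixes of $g$ are then within reach, and (19) applies to each.

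By Cauchy–Schwarz, $\Gamma_\delta\le C$ for $b\ne1$. Equations (21) and (22) now yield

$$
I(x:Y|g_\tau)\le\log(C/\delta)+C_\delta\bar W.\tag{23}
$$

The constant $C_\delta$ does not depend on the memory, and it can be taken independent of $\delta$ when $b\ne1$.

Finally, $\bar{\mathcal I}\le H(g_\tau)+I(x:Y|g_\tau)$. Combining (11), (12) and (23),

$$
\mathcal R(\sigma)\le\sigma-\frac{\sigma-\eta_\delta}{1+C_\delta},\qquad\eta_\delta=\delta H(g_\tau)+\delta\log\frac C\delta.
$$

By (18), $\eta_\delta\to h$. If $\sigma>h$, a small fixed $\delta$ gives $\mathcal R(\sigma)<\sigma$, which is the "only if" part of (5). If $b\ne1$, letting $\delta\to0$ gives (6).

**Bipartite memories.—** Let $g$ in (21) be the final sensor state. Then $\mu_y=p_y$, the left side is $\bar{\mathcal I}$, and $\Delta\le CM^2$ with $M=\max_{y,y'}d(p_y,p_{y'})$.

Put $\tilde p_y=\langle\rho_0|y_1=y\rangle$. Apply (14) on $[0,1]$, where every $\Lambda_u$ is the identity. By convexity and the Markov property, $d^2(\tilde p_y,p_y)\le C\langle W_1\rangle$. Convexity of $\langle W_t\rangle$ gives $\langle W_t\rangle\ge t\langle W_1\rangle$ for $t\ge1$, so $\langle W_1\rangle\le C\delta\bar W$.

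Each $\tilde p_y$ is a mixture of the $p_{y'}$, with weights $P(y_0=y'|y_1=y)\ge c$. Joint convexity gives $d^2(\tilde p_y,\tilde p_{y'})\le(1-c)M^2$. Thus

$$
M\le2\sqrt{C\delta\bar W}+\sqrt{1-c}\,M,
$$

and $M^2\le C\delta\bar W$. Hence $\bar{\mathcal I}\le\log(C/\delta)+C\bar W$. Equation (9) follows from (11) and (12) as $\delta\to0$.

**A memory that approaches the limit.—** Regard the transitions $e$ as letters of a free group, with $\bar e=e^{-1}$. Add a clock letter $z$, which will be needed only for (8). Independently of the sensor, $z$ arrives at rate $2k$ and $z^{-1}$ at rate $k$, where $k\ge0$.

Let $\gamma_t$ be the reduced product of all letters arriving in $[0,t]$, and let $h_k=\lim H(\gamma_t)/t$. Then $h_0=h$. The argument for (18) applies to $\gamma_t$ as well.

Choose a small reset rate $r$. In this paragraph, $O(1)$ and $o(1)$ refer to $r\to0$ with all other parameters fixed. The memory states are the reduced words of length at most $\lceil r^{-2}\rceil$, together with an idle state. The logarithm of their number is $O(r^{-2})$.

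Appending a given generator, with cancellation, is injective on the words whose image stays within the length limit. Extend this map to a permutation of the memory states that fixes the idle state. Let the inverse letter act by the inverse permutation. This defines the matrices $K_e$ and the clock moves.

Fix $\alpha\in(0,1]$. Let $\nu_0$ give weight $\alpha$ to the empty word and $1-\alpha$ to the idle state. Let $p^0$ be the law obtained from $\nu_0$ by applying the letters of an exponential time of rate $r$. At rate $r$, the memory is reset to a sample of

$$
\nu=(1-r^2)\,\nu_0+\tfrac12r^2\,(p^0+\text{uniform}).
$$

Since $\nu>0$, the device is irreducible. Looking back to the last reset shows that its stationary memory law is $p=(1-r^2)p^0+r^2p'$ for some distribution $p'$.

Starting from the empty word, the memory equals the reduced product unless the number $N$ of letters exceeds $r^{-2}$. This event changes the entropy by at most a constant times $1+\langle N\mathbf 1_{N>r^{-2}}\rangle$, which is at most $1+r^2\langle N^2\rangle=O(1)$. Therefore $rH(p^0)\to\alpha h_k$.

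The permutations $K_e$ contribute nothing to (1). By the log-sum inequality, the clock and the resets can be bounded separately:

$$
\sigma\le k\log2+r\sum_xp(x)\log\frac1{\nu(x)}\le k\log2+r\Big[H(p^0)+\log\frac2{r^2}+O(1)\Big].
$$

To bound the information, fix $t$ and let $\mathbf n$ list the net clock counts in the dwells of $[0,t]$. If no reset occurs, $x_t$ is a function of $x_0$, $Y_t$ and $\mathbf n$. Otherwise it is a function of the last reset value and the later letters, whose entropy is $O(1)$. The indicator of a reset has entropy $o(1)$. So

$$
H(x_t|Y_t)\le e^{-rt}H(x_0|y_0)+H(\mathbf n|Y_t)+o(1).
$$

Also $H(x_t|y_t)=H(x_0|y_0)\ge(1-r^2)H(p^0)-\log q$. We conclude that

$$
\limsup_{r\to0}\sigma\le k\log2+\alpha h_k,\qquad\liminf_{r\to0}\mathcal I_t\ge\alpha h_kt-H(\mathbf n|Y_t).\tag{24}
$$

Given a budget $0<\sigma\le h$, take $k=0$ and let $\alpha$ increase to $\sigma/h$. Then (24) and (2) show that the supremum of $\mathcal I_t$ is $\sigma t$ for every $t$. This completes the proof of (5).

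**Large budgets.—** Take $\alpha=1$ and $k\ge1$. Counting letters gives $h_k\le Ck$, so the dissipation in (24) is at most $Ck$.

Given $Y_t$, the count in a dwell of length $a$ has variance $3ka$. Its entropy is therefore at most $\frac12\log[2\pi e(3ka+\frac1{12})]$. By Jensen's inequality, $H(\mathbf n|Y_t)\le\frac12(1+At)\log(Ck)$. With $k=c\sigma$, the lower bound in (8) follows from (24) once we prove

$$
h_k\ge A\log k-C.\tag{25}
$$

Stop again at $\tau$. Given $w$, the counts $n_j$ are independent. The clock walk spends an expected total time $k^{-1}\min(1,2^n)$ at the value $n$, and the dwell times have bounded densities. Thus

$$
P(n_j=n|w)\le\frac Ck\min(1,2^n).
$$

It follows that $H(\mathbf n|w)\ge\bar N(\log k-C)$. It also follows that the mean number of nonpositive counts is at most $C\bar N/k$.

The word $z^{n_0}e_1z^{n_1}e_2\cdots$ is reduced by repeatedly deleting a pattern $e\,z^0\bar e$ and adding the two neighbouring exponents. A deleted exponent is a sum of original counts, at least one of which is nonpositive. Each deletion therefore uses up a nonpositive count, and it affects at most three previously unaffected counts. On average at most $C\bar N/k$ counts are affected. All the others appear unchanged in $\gamma_\tau$.

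To recover $\mathbf n$ from $\gamma_\tau$ and $w$, first mark the unaffected counts in both lists of exponents. This takes at most $2\bar N\log2$ nats on average. Then encode each affected count with a law proportional to $e^{-|n|/k}$, using at most $\log(3k)+|n|/k$ nats. Since $\langle\sum_j|n_j|\rangle\le3k/\delta$, we get $H(\mathbf n|\gamma_\tau,w)\le C\bar N$. Hence

$$
H(\gamma_\tau)\ge H(\mathbf n|w)-H(\mathbf n|\gamma_\tau,w)\ge\bar N(\log k-C).
$$

Multiplying by $\delta$ and letting $\delta\to0$ proves (25), and with it (8).

**A fluctuating environment.—** Treat the irreducible chain $(\lambda,y)$ as the sensor, with $K_e$ equal to the identity on the jumps of $\lambda$. Given $Y_t$, the memory depends on the path of $\lambda$ only through $\lambda_0$. The harvested information for this enlarged sensor therefore differs from $\mathcal I_t$ by at most the logarithm of the number of environmental states. The function $\mathcal R$ is unchanged.

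The construction leading to (24) applies as it stands, with letters for the jumps of $y$ only.

For the converse, let $g$ consist of the reduced history of $y$ and the initial and final values of $\lambda$. Again $ge\bar e=g$, so (21) holds. Equation (22) also holds if the jumps of $\lambda$ are counted among the pushes. In (14), reduce only the jumps of $y$, since those of $\lambda$ leave $\rho_u\Lambda_u$ unchanged.

The distribution $\nu_g=\rho_0\Lambda_0$ is determined by $g$, and $\nu_{ge}=\nu_gK_e$ for every push. By the triangle inequality, (20), and (14) with $S=0$,

$$
\Delta_+\le C\sum_gP(g)\,d^2(\mu_g,\nu_g)\le C\delta^{-2}\bar W.
$$

This gives (23) with a finite $C_\delta$, and hence (5).
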